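# Additive Security Games with Many Attacks: Nearly Tight Resource Augmentation for Commitment and Payoff Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong Stackelberg equilibria of additive security games in which the attacker strikes $k_a$ targets and the defender minimizes a nonnegative loss. The defender may also choose the attacker's payoffs within given intervals. Her pure strategies form an arbitrary subset-closed family, given by a best-response oracle. We show that $O(\log(2k_a))$ copies of her resources suffice to match the optimal loss of one copy in deterministic polynomial time. Under the Exponential Time Hypothesis, $\Omega(\log k_a/(\log\log k_a)^2)$ copies are necessary. With a fixed number $r$ of copies, the best polynomial-time approximation ratio is $1+(1+o(1))/r$, unless $\mathrm P=\mathrm{NP}$. Both lower bounds hold with fixed payoffs and one resource whose schedules are listed explicitly. For matroids, four copies suffice to match the optimum. For identical resources and singleton schedules, we give a fully polynomial time approximation scheme that uses no extra resources.

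## 1. Introduction

In a Stackelberg security game, a defender commits to a random allocation of resources and an attacker responds. When a single target is attacked, the problem is well understood. Kiekintveld et al. (2009) solve it in terms of coverage probabilities, and Korzhyk, Conitzer and Parr (2010) and Letchford and Conitzer (2013) identify tractable schedule structures. Xu (2016) proves that, for every family of defender strategies, optimal commitment is polynomial-time equivalent to computing a defender best response. For singleton schedules, Shi et al. (2018) also optimize the attacker's payoffs over intervals in polynomial time.

Much less is known when many targets are attacked. Wang and Shroff (2017) obtain an oracle reduction when their number is constant. Otherwise, optimal commitment is NP-hard even for identical resources and singleton schedules (Korzhyk, Conitzer and Parr, 2011). Clanin and Bhattacharya (2022) carry this hardness over to payoff design. They ask for approximation methods for the Stackelberg version of their design problem, and for an extension of their structural approach to games with schedules. We know of no earlier approximation guarantee for this problem with an unbounded number of attacks.

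We determine how much of the single-attack theory can be recovered. It turns out that a best-response oracle gives no constant-factor approximation with the original resources, unless $\mathrm P=\mathrm{NP}$. We therefore call one copy of the defender's resources a *team*, give the algorithm several teams, and compare its loss with the optimal loss $\mathrm{OPT}$ of one team.

Our contributions are the following. Throughout, losses are nonnegative, and the attacker plays an exact best response with ties broken for the defender.

1. For any subset-closed strategy family with a best-response oracle, $O(\log(2k_a))$ teams achieve loss at most $\mathrm{OPT}$ in polynomial time. This number does not depend on the number of targets or on the payoffs (Theorem 1(i)).
2. In the same setting, $\lambda+O(\log\lambda)$ teams achieve a ratio arbitrarily close to $\lambda/(\lambda-1)$, for each integer $\lambda\ge2$ (Theorem 1(ii)).
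3. Both results are nearly optimal. With a fixed number $r$ of teams, any ratio below $r/(r-1)$ is NP-hard to achieve. Under the Exponential Time Hypothesis (ETH), matching $\mathrm{OPT}$ in polynomial time requires $\Omega(\log k_a/(\log\log k_a)^2)$ teams (Theorem 4).
4. Four teams match $\mathrm{OPT}$ for matroids, which include heterogeneous resources with singleton schedules (Theorem 2).
5. The Stackelberg design problem of Clanin and Bhattacharya has a fully polynomial time approximation scheme (FPTAS) with no extra resources (Theorem 3).

The main algorithmic step is Lemma 4. It shows that a few teams can meet the bound in Markov's inequality simultaneously for every target and every threshold that is not too small.

We use several earlier ideas. Replacing a mixed strategy by a sample is the method of Lipton, Markakis and Mehta (2003) and Cheng et al. (2015), whose guarantees allow additive errors. The trade-off between $\lambda$ and $\lambda/(\lambda-1)$ comes from the filtering method of Lin and Vitter (1992). Testing a solution at many scales comes from hardness proofs for unique coverage (Demaine et al., 2008; Guruswami and Lee, 2017). Bundling questions to improve the mixing of a two-prover game is as in Moshkovitz (2014).

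### 1.1 Security Game Formulation

Let $T=\{1,\dots,m\}$ be the targets. The attacker attacks exactly $k_a$ of them, where $1\le k_a<m$. All data are rational and logarithms are to base two.

One team covers a set from a nonempty family $\mathcal D\subseteq2^T$ that is closed under taking subsets. The *oracle* returns a member of $\mathcal D$ of maximum weight for given nonnegative target weights, and each call counts as one step. A pure strategy of $r$ teams is a union of $r$ members of $\mathcal D$. Let $P_r\subseteq[0,1]^m$ be the convex hull of the indicator vectors of these unions.

**Observation 1.** If $0\le\beta\le\gamma\in P_r$, then $\beta\in P_r$, by deleting covered targets at random. If $\gamma\in P_r$ and $\gamma'\in P_{r'}$, then playing them independently gives $\gamma\oplus\gamma'\in P_{r+r'}$, where
$$(\gamma\oplus\gamma')_i=1-(1-\gamma_i)(1-\gamma_i')\ge\max\{\gamma_i,\gamma_i'\}.$$

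An attack on target $i$ pays the attacker $U_a^c(i)$ if $i$ is covered and $U_a^u(i)$ otherwise. The corresponding defender payoffs satisfy $U_d^u(i)<U_d^c(i)\le0$. Put $\Delta_d(i)=U_d^c(i)-U_d^u(i)$. At coverage probability $y$, the defender loses
$$\ell_i(y)=-U_d^u(i)-y\Delta_d(i)\ge0.$$
Payoffs add over the attacked targets.

A *design* is a choice of $U_a^c(i)\in[lb^c_i,ub^c_i]$ and $U_a^u(i)\in[lb^u_i,ub^u_i]$ for each $i$. We assume $lb_i^c<lb_i^u$ and $ub_i^c<ub_i^u$, and call these $4m$ numbers the *endpoints*. The *loss* of a design and a coverage vector $\beta$ is the least value of $\sum_{i\in S}\ell_i(\beta_i)$ over attacker best responses $S$.

**Problem 1.** Choose a design and $\beta\in P_1$ of minimum loss.

Let $\mathrm{OPT}_r$ be the minimum loss over $P_r$, and let $\mathrm{OPT}=\mathrm{OPT}_1$. When every interval is a point, Problem 1 asks for a strong Stackelberg equilibrium. An algorithm *uses $r$ teams* if it outputs a design and a vector in $P_r$. Our algorithms also provide a procedure for sampling the mixed strategy.

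## 2. Results

### 2.1 Structural Analysis of Stackelberg Equilibria

The least and greatest attacker utilities available at coverage $y$ are the decreasing functions
$$g_i^-(y)=(1-y)lb_i^u+y\,lb_i^c,\qquad g_i^+(y)=(1-y)ub_i^u+y\,ub_i^c.$$
For a utility level $c$, define
$$p_i(c)=\min\{y\in[0,1]:g_i^-(y)\le c\},\qquad q_i(c)=\max\{y\in[0,1]:g_i^+(y)\ge c\},$$
with $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. Coverage at least $p_i(c)$ can deter an attack on $i$, and coverage at most $q_i(c)$ can invite one. Both functions are nonincreasing in $c$.

**Definition 1.** An *$r$-team plan* for thresholds $(p,q)$ is a pair $(S,\gamma)$ with $|S|\ge k_a$ and $\gamma\in P_r$, such that $\gamma_i\ge p_i$ for $i\notin S$ and $q_i\ge0$ for $i\in S$. Its *cost* is $\sum_{i\in S}\ell_i(\min\{\gamma_i,q_i\})$.

**Lemma 1.**

(i) An $r$-team plan for $(p(c),q(c))$ yields a design and a vector in $P_r$ whose loss is at most the cost of the plan.

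(ii) There are a level $c^*$, a set $S^*$ of size $k_a$, and $\beta^*\in P_1$ such that
$$\beta_i^*\le q_i(c^*)\ \ (i\in S^*),\qquad \beta_i^*\ge p_i(c^*)\ \ (i\notin S^*),\qquad \sum_{i\in S^*}\ell_i(\beta_i^*)=\mathrm{OPT}.$$
The level $c^*$ lies between the least and greatest endpoints. Both $c^*$ and $\mathrm{OPT}$ have polynomial bit length.

*Proof.* (i) Choose the upper endpoints on $S$ and the lower endpoints elsewhere, as Shi et al. do for one attack. Reduce coverage on $S$ to $\min\{\gamma_i,q_i(c)\}$. Attacker utilities are now at least $c$ on $S$ and at most $c$ elsewhere. So some best response lies inside $S$, and the claim follows because losses are nonnegative.

(ii) For $|S|=k_a$, let $Q_S$ be the polytope of pairs $(\beta,c)$ with $\beta\in P_1$, $g_i^+(\beta_i)\ge c$ on $S$, and $g_i^-(\beta_i)\le c$ off $S$. Any design and coverage with best response $S$ give a point of $Q_S$, with $c$ the least attacker utility on $S$. Conversely, at any point of $Q_S$, the design in (i) makes $S$ a best response.

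Hence $\mathrm{OPT}$ is the value of $\sum_{i\in S}\ell_i(\beta_i)$ at a vertex of some $Q_S$. The range of $c^*$ follows from $\emptyset\ne S\ne T$. A $0/1$ polytope is described by inequalities of polynomial bit length, so the vertices of $Q_S$ have polynomial bit length. ∎

**Lemma 2.** Let $0<\varepsilon\le1/2$. In time polynomial in the input and $1/\varepsilon$, one can list intervals $[c^-,c^+]$, one of which contains $c^*$, with the following properties.

(a) On each interval, each $p_i$ and each $q_i$ is finite throughout or nowhere. When finite, each of $p_i$, $1-p_i$ and $\ell_i\circ q_i$ varies by a factor of at most $1+\varepsilon$.

(b) If $(S,\gamma)$ is a plan of cost $C$ for $(p(c^+),q(c^-))$, then it is a plan of cost at most $(1+\varepsilon)C$ for $(p(c^+),q(c^+))$.

(c) Under the same hypothesis, $(S,\gamma\oplus\gamma)$ is a plan of cost at most $C$ for $(p(c^-),q(c^-))$.

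*Proof.* By Lemma 1 we can compute $\delta>0$ of polynomial bit length that is smaller than half of every gap between distinct endpoints, and smaller than every nonzero distance from $c^*$ to an endpoint. List $[a,a]$ for each endpoint $a$. For consecutive endpoints $a<b$, cut $[a+\delta,b-\delta]$ at all points $a+\delta(1+\varepsilon)^t$ and $b-\delta(1+\varepsilon)^t$, $t=0,1,\dots$, and list the pieces.

On $(a,b)$, each function in (a) is either nowhere finite or affine and nonnegative. In the second case it is a nonnegative combination of $c-a$ and $b-c$. Both of these vary by a factor of at most $1+\varepsilon$ on a piece, which proves (a).

Part (b) follows from (a) and $\ell_i(\min\{\gamma_i,q_i\})=\max\{\ell_i(\gamma_i),\ell_i(q_i)\}$.

For (c), let $i\notin S$ and $p=p_i(c^+)$. We need $1-(1-p)^2\ge p_i(c^-)$. If $p\le1/2$, the left side is at least $3p/2\ge p_i(c^-)$. If $p\ge1/2$, then $(1-p)^2\le(1-p)/2\le1-p_i(c^-)$. ∎

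For a listed interval, put $p=p(c^+)$ and $q=q(c^-)$. We relax membership in $S$ to a variable $x_i$:
$$
\begin{aligned}
\text{minimize}\quad&\sum_i\big(x_i\ell_i(0)-y_i\Delta_d(i)\big)\\
\text{subject to}\quad&\sum_ix_i=k_a,\qquad 0\le x_i\le1,\qquad 0\le y_i\le q_ix_i,\\
&\beta_i=(1-x_i)p_i+y_i,\qquad\beta\in P_1.
\end{aligned}\tag{1}
$$
If $p_i=\infty$, we fix $x_i=1$ and $\beta_i=y_i$. If $q_i=-\infty$, we fix $x_i=y_i=0$. Write $w_i=y_i/x_i$, with $w_i=0$ when $x_i=0$. Then the objective value and the coverage are
$$L=\sum_ix_i\ell_i(w_i),\qquad \beta_i=(1-x_i)p_i+x_iw_i.$$

For the interval containing $c^*$, the point $x=\mathbf 1_{S^*}$, $y_i=x_i\beta_i^*$ is feasible. Hence the optimum of (1) is at most $\mathrm{OPT}$.

For rational polytopes of polynomial facet complexity, optimization and separation are polynomial-time equivalent. Either one yields optimal vertices and decompositions of points into vertices (Grötschel, Lovász and Schrijver, 1988, Chapter 6). Since $\mathcal D$ is subset-closed, the oracle optimizes every linear function over $P_1$. We can therefore solve (1), and write $\beta$ as a mixture of at most $m+1$ members of $\mathcal D$, in polynomial time.

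### 2.2 Computing Commitments

A random coverage level with mean $\beta_i$ reaches $b$ with probability at most $\beta_i/b$. The next lemma meets this bound for all $i$ and all $b>2^{-K}$ at once, using $O(K)$ teams. We first record a standard device that keeps the construction deterministic.

**Lemma 3.** Let $\mu$ be an explicit finite distribution with rational probabilities. In time polynomial in $N$ and the size of $\mu$, one can construct a finite probability space with rational probabilities that carries $N$ pairwise independent variables of law $\mu$.

*Proof.* Represent $\mu$ by a step function $\psi$ on $[0,1)$. For $(u,v)$ uniform in the unit square, take $\psi(u+tv\bmod1)$ for $t=1,\dots,N$. For $t\ne t'$, the map $(u,v)\mapsto(u+tv,u+t'v)$ has a nonsingular integer matrix, so it preserves the uniform measure on the torus. This gives pairwise independence. All $N$ variables are constant on the cells of an arrangement of polynomially many rational lines. Use the cells as outcomes and their areas as probabilities. ∎

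**Lemma 4.** Let $\beta\in P_1$ and $K\ge1$. In time polynomial in the input and $2^K$, one can construct a finite probability space and a random vector $\Gamma\in P_{4K}$ such that $G_i=\max\{\Gamma_i,\,1-(1-\beta_i)^2\}$ satisfies
$$\Pr[G_i\ge b]\ge\min\{1,\beta_i/b\}\qquad\text{for all } i\in T,\ b\in(2^{-K},1].$$

*Proof.* Take pairwise independent sets $D_1,\dots,D_{2^{K+1}}\in\mathcal D$, each with marginals $\beta$. An outcome of these sets defines the following mixed strategy. For each $j=0,\dots,K-1$, split the first $4\cdot2^j$ sets into $2^j$ groups of four, and let four teams play one group chosen uniformly. Let $\Gamma$ be the coverage vector of these $4K$ teams.

Fix $i$ and $b$, and put $z=1-\beta_i$. The claim is immediate unless $\beta_i>0$ and $b>1-z^2=\beta_i(1+z)$. In that case,
$$b-\beta_i\ge \frac{bz}{1+z}\ge \frac{bz}{2}.$$
Choose $j$ with $2^{-j-1}<b\le2^{-j}$, and let $n=4\cdot2^j>2/b$. Then $z+n\beta_i\le nb$.

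Let $X$ count the sets among $D_1,\dots,D_n$ that contain $i$. If $X>0$, then $\Gamma_i\ge2^{-j}\ge b$. By the Cauchy–Schwarz inequality and pairwise independence,
$$\Pr[X>0]\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}=\frac{n\beta_i}{z+n\beta_i}\ge\frac{\beta_i}{b}.\qquad∎$$

**Lemma 5.** Let $(x,w,\beta)$ be a feasible solution of (1), let $h\in\mathbb Q^m$, and put $\tau=2^{-K}$. In time polynomial in the input and $2^K$, one can find $\gamma'\in P_{8K}$ and a set $S_0$ of size $k_a$ such that every $\gamma\ge\gamma'\oplus\beta\oplus\beta$ satisfies the following.

(a) $\sum_{i\in S_0}h_i\le\sum_ix_ih_i$.

(b) If $i\in S_0$, then $x_i>0$, and either $\gamma_i\ge w_i$ or $w_i\le\tau$.

(c) If $i\notin S_0$, then $x_i<1$, and either $\gamma_i\ge p_i$ or $p_i\le\tau$.

*Proof.* Let $\xi_i$ be a Bernoulli variable of mean $x_i$. Let $B_i$ equal $w_i$ when $\xi_i=1$ and $p_i$ when $\xi_i=0$, except that any value at most $\tau$ is replaced by zero. Then $\mathbb EB_i\le\beta_i$. At each positive value $b$ of $B_i$, Markov's inequality and Lemma 4 give $\Pr[B_i\ge b]\le\Pr[G_i\ge b]$.

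Thus $G_i$ stochastically dominates $B_i$. Matching quantiles gives an explicit coupling of $\xi_i$ and $G_i$ in which $B_i\le G_i$ always. For an outcome $\omega$ of the space in Lemma 4, define
$$s_i(\omega)=\Pr[\xi_i=1\mid G_i=G_i(\omega)].$$
Then $\mathbb Es_i=x_i$. If $s_i(\omega)>0$, the conclusion of (b) holds with $G_i(\omega)$ in place of $\gamma_i$. If $s_i(\omega)<1$, the same is true of (c).

Among convex combinations $\bar s$ of the vectors $s(\omega)$ with $\sum_i\bar s_i=k_a$, minimize $h\cdot\bar s$. The vector $x$ is one such combination. This linear program has two equality constraints, so a basic optimum uses at most two outcomes $\omega,\omega'$. Put $\gamma'=\Gamma(\omega)\oplus\Gamma(\omega')$, so that $\gamma_i\ge\max\{G_i(\omega),G_i(\omega')\}$.

Form $S_0$ from all $i$ with $\bar s_i=1$, and fill it to size $k_a$ with the fractional coordinates of least $h_i$. Then $\sum_{i\in S_0}h_i\le h\cdot\bar s\le h\cdot x$. If $i\in S_0$, then $s_i>0$ at one of the two outcomes. If $i\notin S_0$, then $s_i<1$ at one of them. This gives (b) and (c). ∎

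**Theorem 1.** Let $\mathcal D$ be subset-closed and given by an oracle.

(i) A deterministic polynomial-time algorithm using $16\lceil\log(3k_a)\rceil+8$ teams achieves loss at most $\mathrm{OPT}$.

(ii) Let $\lambda\ge2$ be an integer and $0<\varepsilon\le1/2$. A deterministic algorithm using $\lambda+1+8\lceil\log(\lambda+1)\rceil$ teams achieves loss at most
$$(1+\varepsilon)\frac{\lambda}{\lambda-1}\,\mathrm{OPT}.$$
Its running time is polynomial in the input, $\lambda$ and $1/\varepsilon$.

*Proof.* For each listed interval with (1) feasible, we solve (1) and round as below. We return the result of least loss. It suffices to analyze the interval containing $c^*$, for which $L\le\mathrm{OPT}$.

In both parts we will have $\tau=2^{-K}\le1/(\lambda+1)$. Let $\gamma$ be the $\oplus$-sum of the vector $\gamma'$ from Lemma 5 and $\lambda+1$ copies of $\beta$. Define
$$F=\{i:\ p_i\le\tau\ \text{ and }\ 1-(1-\beta_i)^{\lambda+1}<p_i\}.$$
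If $p_i\le1/(\lambda+1)$ and $\beta_i\ge p_i/\lambda$, then
$$(1-\beta_i)^{\lambda+1}\le\frac1{1+(\lambda+1)p_i/\lambda}\le1-p_i.$$
Hence $\beta_i<p_i/\lambda$ on $F$. Since $\beta_i=(1-x_i)p_i+x_iw_i$, this gives
$$x_i>1-1/\lambda\quad\text{and}\quad w_i\le\beta_i\le\gamma_i\qquad(i\in F).\tag{2}$$
By Lemma 5(c) and the definition of $F$,
$$\gamma_i\ge p_i\qquad(i\notin S_0\cup F).\tag{3}$$

(i) Take $\lambda=2$, $\varepsilon=1/2$, $K=\lceil\log(3k_a)\rceil$ and $h_i=\ell_i(w_i)$. By (2) and $\sum_ix_i=k_a$, we have $|F|\le2k_a$. Let
$$J=\{i\in S_0:\gamma_i<w_i\}\cup\{i\notin S_0:\gamma_i<p_i\}.$$
By (3), $J\subseteq S_0\cup F$, so $|J|\le3k_a$. By Lemma 5, each $i\in J$ requires coverage at most $\tau\le1/(3k_a)$. The same lemma shows that $\beta_i>0$ for $i\in J$, so $\{i\}\in\mathcal D$.

One more team, covering a uniformly chosen element of $J$, therefore meets all these requirements. Together with $S_0$, this is an $(8K+4)$-team plan of cost at most $\sum_{i\in S_0}\ell_i(w_i)\le L$. Now apply Lemma 2(c) and Lemma 1(i).

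(ii) Take $K=\lceil\log(\lambda+1)\rceil$ and $\rho=\lambda/(\lambda-1)$. Put $h_i=0$ on $F$ and $h_i=\ell_i(w_i)$ elsewhere. Every $i\in S_0\cup F$ has $x_i>0$, and hence $q_i\ge w_i\ge0$. By (3), $(S_0\cup F,\gamma)$ is a plan.

By (2), a target in $F$ costs at most $\ell_i(w_i)\le\rho x_i\ell_i(w_i)$. A target in $S_0\setminus F$ costs at most $\ell_i(w_i)$ if $\gamma_i\ge w_i$. Otherwise $w_i\le\tau$, and it costs at most
$$\ell_i(0)\le\frac{\ell_i(w_i)}{1-\tau}\le\rho\,\ell_i(w_i),$$
because $\ell_i(w_i)\ge(1-w_i)\ell_i(0)$. By Lemma 5(a), the total cost is at most $\rho L$. Now apply Lemma 2(b) and Lemma 1(i). ∎

### 2.3 Special Case: Singleton Schedules

Suppose each resource can cover one target from its own list. The coverable sets are then the independent sets of a transversal matroid, and the logarithm in Theorem 1 is unnecessary.

**Theorem 2.** If $\mathcal D$ is the family of independent sets of a matroid, given by an oracle, then a polynomial-time algorithm using four teams achieves loss at most $\mathrm{OPT}$.

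*Proof.* As before, consider the interval containing $c^*$, with $\varepsilon=1/2$. Solve (1), fix $w$, and take an optimal vertex $x$ of the resulting linear program. Let $J=\{i:0<x_i<1,\ p_i\ne w_i\}$. Then $\beta_i>0$ on $J$.

The polytope $P_1$ is given by $\beta\ge0$ and $\beta(C)\le\operatorname{rank}(C)$ for $C\subseteq T$. By submodularity, the tight sets are closed under union and intersection. Their indicator vectors are therefore spanned by those of a maximal chain $\emptyset=C_0\subset\dots\subset C_t$ of tight sets.

Suppose $t'$ of the layers $C_j\setminus C_{j-1}$ meet $J$. A small perturbation of $x$ on $J$ is feasible in both directions if it preserves $\sum_ix_i$ and the $\beta$-mass of these $t'$ layers. Since $x$ is a vertex, $|J|\le t'+1$.

Choose one element of $J$ from each of these layers. If $i$ is chosen from layer $j$, then
$$\operatorname{rank}(C_{j-1}\cup\{i\})\ge\beta(C_{j-1})+\beta_i>\operatorname{rank}(C_{j-1}).$$
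So the chosen elements are independent. At most one element of $J$ remains, and it is not a loop. Thus two teams cover $J$ with certainty.

Round $x$ to a set $S$ as $\bar s$ was rounded in Lemma 5, with $h_i=\ell_i(w_i)$. Outside $J$, we have $\beta_i=w_i$ on $S$ and $\beta_i=p_i$ off $S$. Hence $(S,\beta\oplus\mathbf 1_J)$ is a plan of cost at most $L$. The doubled vector in Lemma 2(c) equals $\beta\oplus\beta\oplus\mathbf 1_J$, which lies in $P_4$. ∎

In the model of Clanin and Bhattacharya, the defender covers *exactly* $k_d$ targets. Her coverage vectors are the $\beta\in[0,1]^m$ with $\sum_i\beta_i=k_d$. Lemma 1(ii) and Lemma 2(a) still hold, since their proofs do not use closure under subsets.

**Theorem 3.** If the defender's pure strategies are all sets of exactly $k_d$ targets, then Problem 1 has an FPTAS.

*Proof.* Consider the listed interval containing $c^*$. Put $c=c^+$, and let $a$ be the greatest endpoint with $a\le c$, so that $a\le c^*\le c$.

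A *selection* consists of a set $S$ of size $k_a$, with $p_i(c)<\infty$ off $S$, and numbers $y_i\in[0,q_i(c)]$ for $i\in S$. Its cost is $\sum_{i\in S}\ell_i(y_i)$. Define
$$A=\sum_{i\in S}y_i+\sum_{i\notin S}p_i(c),\qquad B=\sum_{i\in S}q_i(a)+\sum_{i\notin S}1.$$
Always $A\le B$. Call the selection *feasible* if $A\le k_d\le B$.

A feasible selection yields loss at most its cost. To see this, use the design of Lemma 1 and start from the coverage defining $A$. First raise the coordinates off $S$ to $1$, then raise those on $S$ to $q_i(a)$, and stop when the sum is $k_d$. The set $S$ remains a best response. This is witnessed by level $c$ in the first phase and by level $a$ in the second, because $lb_i^c\le c$ implies $lb_i^c\le a$.

The selection $S^*$, $y_i=\min\{\beta_i^*,q_i(c)\}$ is feasible and costs at most $(1+\varepsilon)\mathrm{OPT}$. By trying zero and polynomially many powers of two, we may assume that we know $\Lambda\in[\mathrm{OPT},2\,\mathrm{OPT}]$. Put $u=\varepsilon\Lambda/m$.

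For each integer *charge* $t$ with $0\le t\le\lceil2m/\varepsilon\rceil$, allow only the least $y_i\in[0,q_i(c)]$ with $\ell_i(y_i)\le tu$. Rounding up the costs of the selection above does not increase $A$ and does not change $B$. So there is a feasible allowed selection whose total charge, multiplied by $u$, is at most $(1+3\varepsilon)\mathrm{OPT}$.

Put $\xi=\varepsilon/(2m)$. The *signature* of a selection records $|S|$, the total charge, and the sum defining $B$ with each term rounded down to a multiple of $\xi/m$. There are polynomially many signatures. Dynamic programming over the targets finds, for each signature, a selection of least $A$ and a selection of greatest $B$.

For the signature of the rounded optimum, let these two selections have values $(A',B')$ and $(A'',B'')$. Then $A'\le k_d\le B''$. If either selection is feasible, we are done. Otherwise,
$$k_d<A''\le B''\le B'+\xi<k_d+\xi.$$
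Let $\kappa=k_d-(m-k_a)$. The second selection then has $\kappa<\sum_{i\in S}y_i<\kappa+\xi$. So $\kappa$ is a nonnegative integer, and at most $\kappa$ of the $y_i$ exceed $1-1/(2m)$.

Lower the other $y_i$ until $\sum_{i\in S}y_i=\kappa$. Each of them decreases by less than $\xi$ and had $\ell_i(y_i)\ge\Delta_d(i)/(2m)$. The cost therefore grows by a factor of at most $1+\varepsilon$, and the selection becomes feasible. Trying all intervals, values of $\Lambda$ and signatures gives loss at most $(1+\varepsilon)(1+3\varepsilon)\mathrm{OPT}$. ∎

## 3. Hardness of Optimizing Defender Expected Utility

Lemma 4 spends a constant number of teams on each scale of thresholds. We now construct games in which an efficient algorithm must treat the scales separately in this way.

We begin with a two-prover game. By Feige (1998), there is a constant $\varepsilon_0>0$ and a polynomial-time reduction from 3SAT to formulas with three distinct variables per clause and five clauses per variable. Satisfiable formulas stay satisfiable. For unsatisfiable ones, every assignment violates at least an $\varepsilon_0$ fraction of the new clauses. Let $n$ be the number of clauses in the original formula and $N=n^{O(1)}$ the number of variables in the new one.

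Fix an integer $k$. The first prover receives a uniform $k$-tuple of clauses and returns a satisfying assignment for each. The second receives a uniform position $i$ and a uniform variable of the $i$th clause, and returns a value for that variable. They win if their values agree. The value of this game is $1$ in the satisfiable case and at most $1-\varepsilon_0/3$ otherwise.

Repeat the game $R$ times in parallel. Write $(v,w)\in V\times W$ for the questions; both marginals are uniform. Answers $a,b$ win exactly when $\varphi_{vw}(a)=b$, for a map $\varphi_{vw}$. Let $\mathrm{val}$ be the value of the repeated game. In the unsatisfiable case, $\mathrm{val}\le2^{-c_kR}$ for a constant $c_k>0$ (Raz, 1998). Also, $\Pr[v\mid w]\le5^{-R}$.

For $f:V\to\mathbb R$, put $\mathsf Mf(w)=\mathbb E[f(v)\mid w]$. Norms are taken with respect to uniform probability measures.

**Lemma 6.** We have $\operatorname{Var}(\mathsf Mf)\le\operatorname{Var}(f)/k$. If $k=2$ and $\delta=1/\lceil8\log N\rceil$, then $\|\mathsf Mf\|_{2+2\delta}\le\|f\|_2$.

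*Proof.* First let $R=1$. The functions $f_i=\mathbb E[f\mid i\text{th clause}]-\mathbb Ef$ are projections of $f-\mathbb Ef$ onto orthogonal subspaces. Jensen's inequality gives
$$\operatorname{Var}(\mathsf Mf)\le\frac1k\sum_i\|f_i\|_2^2\le\frac{\operatorname{Var}(f)}k.$$

For $s\ge2$, every random variable $g$ satisfies $\|g\|_s^2\le(\mathbb Eg)^2+(s-1)\|g-\mathbb Eg\|_s^2$ (Ricard and Xu, 2016, Theorem 1). Take $k=2$ and $s=2+2\delta$. Since $|W|=2N$, every function $g$ on $W$ has $\|g\|_s^2\le(2N)^{\delta}\|g\|_2^2$. Hence
$$\|\mathsf Mf\|_s^2\le(\mathbb Ef)^2+\tfrac12(1+2\delta)(2N)^\delta\operatorname{Var}(f)\le\|f\|_2^2.$$

For general $R$, the operator $\mathsf M$ is a tensor power. The first bound persists because singular values multiply. The second persists by applying it one coordinate at a time and using Minkowski's integral inequality, which applies since $s\ge2$. ∎

We now define the security game. Fix an integer $K\ge1$ and rationals $\theta,\zeta\in(0,1)$. A random *test* is drawn as follows.

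1. Choose $j\in\{0,\dots,K-1\}$ and $w\in W$ uniformly and independently. Put $d=2^j$.
2. Choose pairwise independent $v_1,\dots,v_d$ from the law of $v$ given $w$.
3. Independently, choose pairwise independent bits $Z_b$ of mean $\theta$, one for each answer $b$ of the second prover.

Use Lemma 3 for steps 2 and 3. Each outcome $e$, of probability $\pi_e>0$, is a target with *demand* $t_e=d/|V|$. Let $k_a$ be the number of tests, and add $k_a$ dummy targets.

The defender has one resource, with a schedule $(v,a)$ for each question $v$ and answer $a$ of the first prover. This schedule covers $e$ if $v\in\{v_1,\dots,v_d\}$ and $Z_{\varphi_{vw}(a)}=1$. No schedule covers a dummy. The family $\mathcal D$ consists of all subsets of schedules. The payoffs are fixed:

| Target | $U_a^u$ | $U_a^c$ | $U_d^u$ | $U_d^c$ |
|---|---|---|---|---|
| test $e$ | $2+t_e$ | $1+t_e$ | $-(1+\zeta)\pi_e$ | $-\pi_e$ |
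| dummy | $2$ | $1$ | $-\zeta/k_a$ | $-\zeta/(2k_a)$ |

The construction takes time polynomial in $N^{kR}$, $2^K$ and the bit lengths of $\theta$ and $\zeta$.

Let $\sigma(\beta)$ be the total probability of the tests with $\beta_e\ge t_e$. The remaining tests are exactly the targets with attacker utility above $2$. They are all attacked, and spending the other attacks on dummies is a best response. Therefore
$$1-\sigma(\beta)\le\text{loss}(\beta)\le1-\sigma(\beta)+2\zeta.\tag{4}$$

Suppose the formula is satisfiable, with winning answers $a_v,b_w$. Let one team play $(v,a_v)$ for a uniform $v$. This meets the demand of a test whenever $Z_{b_w}=1$ and $v_1,\dots,v_d$ are distinct. So in the satisfiable case,
$$\mathrm{OPT}\le1-\theta(1-4^K5^{-R})+2\zeta.\tag{5}$$

**Lemma 7.** Let $H=2^K/\theta$ and $0<\eta<1$. For every $\beta\in P_r$, there is $f:V\to[0,H]$ with $\mathbb Ef\le r$ such that
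$$\sigma(\beta)\le\frac{8\theta r}{\eta^2K}+\frac{\theta H^2\,\mathrm{val}}{\eta^2}+\Pr_w[\theta\,\mathsf Mf(w)>1-\eta].\tag{6}$$

*Proof.* Fix a mixed strategy with marginals $\beta$. Each of its pure strategies lies in a union of at most $r$ schedules. Let $y(v,a)$ be $|V|$ times the probability that $(v,a)$ is among them. Put
$$Y_v=\sum_ay(v,a),\qquad y_{vw}(b)=\sum_{a:\,\varphi_{vw}(a)=b}y(v,a),\qquad f(v)=Y_v\mathbf 1[Y_v\le H].$$
Then $\mathbb EY_v\le r$ and $\sum_by_{vw}(b)=Y_v$. By the union bound, the demand of a test can be met only if
$$X=\frac1d\sum_{t=1}^d\sum_bZ_b\,y_{v_tw}(b)\ge1.$$
We will use two geometric sums over $d=1,2,\dots,2^{K-1}$. For every $z\ge0$,
$$\sum_dd\,\mathbf 1[z>d]\le2z,\qquad\sum_d\frac{z^2}d\,\mathbf 1[z\le d]\le2z.\tag{7}$$

*Truncation.* At scale $d$, put $y'_{vw}(b)=y_{vw}(b)$ if $\theta Y_v\le d$ and $y_{vw}(b)\le d$. Put $y'_{vw}(b)=0$ otherwise. Define $X'$ as $X$, with $y'$ in place of $y$. Then
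$$\Pr[X\ne X'\mid d]\le d\Pr[\theta Y_v>d]+d\theta\,\mathbb E\,\big|\{b:y_{vw}(b)>d\}\big|.$$
Averaging over the $K$ scales and using (7), we get $\Pr[X\ne X']\le4\theta r/K$.

*Mean.* Since $d/\theta\le H$, we have $\sum_by'_{vw}(b)\le f(v)$. Hence $\mathbb E[X'\mid d,w]\le\theta\,\mathsf Mf(w)$.

*Variance.* Write $\bar y_w(b)=\mathbb E[y'_{vw}(b)\mid w]$. Condition on $v_1,\dots,v_d$ and use the law of total variance. Pairwise independence gives
$$\operatorname{Var}(X'\mid d,w)\le\frac\theta d\,\mathbb E\Big[\sum_by'_{vw}(b)^2\,\Big|\,w\Big]+\theta\sum_b\bar y_w(b)^2+\frac1d\,\mathbb E\big[(\theta Y_v)^2\mathbf 1[\theta Y_v\le d]\,\big|\,w\big].$$
The first two terms bound the variance due to the bits, and the third bounds the variance due to the $v_t$. By (7), the first and third terms each have average at most $2\theta r/K$ over $d$ and $w$.

For the middle term, fix $d$ and define randomized answers for the provers. If $Y_v\le H$, the first prover answers $a$ with probability $y(v,a)/H$. The second answers $b$ with probability $\bar y_w(b)/H$. Both assign any remaining probability arbitrarily. They win with probability at least $H^{-2}\,\mathbb E_w\sum_b\bar y_w(b)^2$. So the middle term has average at most $\theta H^2\,\mathrm{val}$.

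Finally, apply Chebyshev's inequality for each $d$ and each $w$ with $\theta\,\mathsf Mf(w)\le1-\eta$. Adding the truncation error gives (6). ∎

**Theorem 4.** The following hold even for fixed payoffs and a single defender resource with explicitly listed schedules.

(i) Fix an integer $r\ge1$ and a constant $\rho$ with $1\le\rho<r/(r-1)$; for $r=1$, any $\rho\ge1$ is allowed. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm using $r$ teams always achieves loss at most $\rho\,\mathrm{OPT}$.

(ii) Under ETH, there is a constant $\kappa>0$ such that no polynomial-time algorithm using at most $\kappa\log k_a/(\log\log k_a)^2$ teams achieves loss at most $\mathrm{OPT}$ on all instances with large $k_a$.

*Proof.* The loss of an algorithm's output is computable in polynomial time, and it is at least $\mathrm{OPT}_r$ if $r$ teams are used. So it suffices to separate $\mathrm{OPT}$ in the satisfiable case from $\mathrm{OPT}_r$ in the unsatisfiable case.

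(i) Take a small rational $\eta>0$, and put $\theta=(1-2\eta)/r$ and $\zeta=\eta$. We have $\theta\,\mathbb Ef\le1-2\eta$ and $\operatorname{Var}(f)\le Hr$. By Lemma 6 and Chebyshev's inequality, the last term of (6) is at most $\theta^2Hr/(k\eta^2)$.

Choose constants $K$, then $k$, then $R$, so that $4^K5^{-R}\le\eta$ and each term of (6) is at most $\eta$ in the unsatisfiable case. The reduction takes polynomial time. By (4) and (5), the satisfiable and unsatisfiable cases give, respectively,
$$\mathrm{OPT}\le1-\frac1r+5\eta\qquad\text{and}\qquad\mathrm{OPT}_r\ge1-3\eta.$$
For small $\eta$, the ratio of these bounds exceeds $\rho$.

(ii) Take $k=2$, $\eta=1/2$ and $K=\lceil\sqrt n\rceil$. With $\delta$ as in Lemma 6, put $\theta=2^{-(4K+4)/\delta}$ and $\zeta=\theta/10$. Then $\log H=O(K\log n)$. Choose $R=O(K\log n)$ so that $4^K5^{-R}\le1/10$ and, in the unsatisfiable case, $\mathrm{val}\le1/(40H^2)$.

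Suppose the formula is unsatisfiable and $r\le K/200$. The first two terms of (6) are at most $0.16\,\theta$ and $0.1\,\theta$. For the third, Markov's inequality, Lemma 6 and $\|f\|_2^2\le Hr$ give
$$\Pr[\theta\,\mathsf Mf>1/2]\le(4\theta^2Hr)^{1+\delta}\le(4^K\theta)^{1+\delta}\le16^K\theta^{1+\delta}=\frac{\theta}{16}.$$
Thus $\mathrm{OPT}_r\ge1-\theta/2$. In the satisfiable case, (5) gives $\mathrm{OPT}\le1-0.7\,\theta$.

The game is built in time $2^{O(\sqrt n\log^2n)}$. Consequently $\log k_a/(\log\log k_a)^2=O(K)$, and for small $\kappa$ the algorithm in the statement uses at most $K/200$ teams. It would decide 3SAT with $n$ clauses in time $2^{O(\sqrt n\log^2n)}$. ETH excludes time $2^{o(n)}$ (Impagliazzo, Paturi and Zane, 2001). ∎

**Corollary 1.** Suppose $\mathrm P\ne\mathrm{NP}$. For subset-closed families given by an oracle, the infimum of the ratios achievable in polynomial time with a fixed number $r\ge2$ of teams is
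$$1+\frac1r+O\!\Big(\frac{\log r}{r^2}\Big)\qquad(r\to\infty).$$

*Proof.* Apply Theorem 4(i), and Theorem 1(ii) with $\lambda=r-O(\log r)$. ∎

## 4. Conclusion

For one attack, a best-response oracle suffices for optimal commitment. For $k_a$ attacks and subset-closed strategy families, it suffices once the defender's resources are multiplied by $O(\log(2k_a))$, and under ETH this factor is optimal up to $O((\log\log k_a)^2)$. The algorithms allow interval payoff design while the lower bounds use fixed payoffs, so design does not change these estimates. For identical resources and singleton schedules, the Stackelberg design problem has an FPTAS.

The following questions remain open.

- Can the factor $(\log\log k_a)^2$ between Theorems 1(i) and 4(ii) be removed?
- What is the best ratio for small $r$? In particular, do two teams give a constant ratio for every subset-closed family?
- Do similar guarantees hold for payoff design at Nash equilibrium, which we have not treated?
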